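# Simplifying flow networks whose useful part has small width

Claude

*Autonomous unpublished manuscript*

**Abstract**

An edge of a directed flow network is useless if no assignment of capacities forces a maximum flow to use it. Finding all useless edges is NP-hard. We ask whether it stays hard when the network that remains after deleting them is simple. We show that all useless edges of an $n$-vertex network can be found in $n^{O(k)}$ time, under the sole promise that the useful edges form a graph of directed treewidth at most $k$. Checking such a promise is hard: it is coNP-hard to decide whether the useful edges form a graph of treewidth at most 4. Under the randomized Exponential Time Hypothesis the exponent cannot be improved to $o(k)$, even if the promise bounds the undirected treewidth.

## 1 Background

A *network* $(G,s,t)$ is a directed graph $G$ on $n$ vertices with a source $s$ and a sink $t\neq s$. We assume that $G$ has no loops or parallel edges and that $s$ reaches $t$. Paths are directed and simple, while walks are directed and may repeat vertices.

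Biedl, Brejová and Vinař [BBV00] call an edge *useful* if there are capacities under which every maximum flow uses it, and *useless* otherwise. They prove that an edge is useful exactly if it lies on a path from $s$ to $t$. By a theorem of Fortune, Hopcroft and Wyllie [FHW80], this is NP-complete to decide.

**Definition 1** *The* useful subnetwork *$U$ of $(G,s,t)$ is the union of all paths from $s$ to $t$.*

Simplifying a network means computing $U$. One does this in the hope that $U$ is much simpler than $G$, which suggests a question: *is simplification hard even in the cases where this hope is justified?*

Simplicity of $U$ says little about $G$. For example, take the path $s,x,y,z,t$ together with the edges $(s,y)$ and $(y,t)$. Add an arbitrary directed graph $D$, with edges from $z$ to all of $D$ and from all of $D$ to $x$. A walk from $s$ to $t$ through $D$ visits $y$ twice, so $U$ has five vertices. Yet every edge is the last edge of a path from $s$ and the first edge of a path to $t$. Thus the removal of $s$-or-$t$-useless edges proposed in [BBV00] deletes nothing.

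Most earlier algorithms that find all useless edges restrict the input $G$. The problem is polynomial for planar $G$ [Sch94], with faster algorithms for suitable embeddings without clockwise cycles [BBV00, FLS17]. Johnson, Robertson, Seymour and Thomas [JRST01] solve the disjoint paths problem, and hence ours, when $G$ has bounded directed treewidth.

We know of two published or publicly available lines of work that restrict only $U$. First, one can decide in polynomial time whether $U$ is two-terminal series-parallel [CGS19, MS23]. Second, the next-to-shortest path algorithm of Chen, Wein and Zhang [CWZ25] handles acyclic $U$, as follows. Given an acyclic union $H$ of paths from $s$ to $t$, weight each edge of $H$ by the difference of its ends in a topological order, and give all other edges weight $n$. The paths from $s$ to $t$ that are not shortest are then those that leave $H$. So one can enlarge $H$ until it equals $U$ or contains a cycle.

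Two-terminal series-parallel networks are acyclic, and acyclic graphs are those of directed treewidth 0. We treat every width:

- In Section 2 we give an algorithm that, for a given $k\ge 1$, finds a subgraph of $U$ in $n^{O(k)}$ time. If $U$ has directed treewidth at most $k$, then this subgraph is all of $U$. No decomposition is supplied and nothing is assumed about the useless edges. We also obtain a version for given capacities.
- In Section 3 we show that it is coNP-hard to decide whether $U$ has treewidth at most 4. So, unlike in the acyclic case, the promise cannot be verified unless P = NP. We also show that, under the randomized Exponential Time Hypothesis, no running time $f(k)n^{o(k)}$ is possible.

Open problems are collected in Section 4.

## 2 Finding a useful subnetwork of small width

The natural approach is dynamic programming over a decomposition of $U$. The difficulty is that we know neither the decomposition nor $U$. Our algorithm therefore never constructs a decomposition; one appears only in the analysis.

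### 2.1 Directed treewidth

We first review what we need from [JRST01]. Let $S$ and $Z$ be disjoint vertex sets of a directed graph $D$. The set $S$ is *$Z$-normal* if every walk in $D-Z$ with both ends in $S$ stays inside $S$.

An *arboreal decomposition* of $D$ is a rooted tree with a set $W_r$ for each node $r$ and a set $X_e$ for each edge $e$. The sets $W_r$ are nonempty and partition $V(D)$, and the union of the sets $W_r$ below an edge $e$ must be $X_e$-normal. The width is the largest size of $W_r\cup\bigcup_{e\ni r}X_e$, minus one. The *directed treewidth* $\mathrm{dtw}(D)$ is the least possible width. It is at most the treewidth of the underlying undirected graph, which we call the treewidth of $D$.

Apart from this inequality, we use only the following property.

**Lemma 2** *If $\mathrm{dtw}(D)\le k$ and $T\subseteq V(D)$, then there is a set $B$ of at most $k+1$ vertices such that every strong component of $D-B$ contains at most $|T|/2$ vertices of $T$.*

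**Proof:** A *haven of order $w$* assigns to every set $B$ of fewer than $w$ vertices a strong component of $D-B$, so that larger sets receive smaller (nested) components. A graph with such a haven has directed treewidth at least $w-1$ [JRST01]. If the lemma failed, the components containing more than half of $T$ would form a haven of order $k+2$. □

From now on "normal" refers to the graph $U$, and $\kappa=3k+4$.

**Definition 3** *A* hierarchy *for a set $C\subseteq V(U)$ is a rooted binary tree whose nodes are nonempty vertex sets, with the following properties. The root is $C$ and the leaves are single vertices. Every inner node is the disjoint union of its two children, and is $Z$-normal for some set $Z$ of at most $\kappa$ vertices.*

The next proof follows the way decompositions are constructed in [JRST01].

**Lemma 4** *If $\mathrm{dtw}(U)\le k$, then $V(U)$ has a hierarchy.*

**Proof:** We first show by induction on $|C|$ that a set $C$ has a hierarchy if it is a strong component of $U-Z$ for some $Z$ with $|Z|\le 2k+2$. This is clear for $|C|=1$.

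Otherwise pick $v\in C$ and apply Lemma 2 to $T=Z\cup\{v\}$. We get a set $B$ such that each strong component of $U-B$ contains at most $k+1$ vertices of $T$. Put $Z'=T\cup B$, so that $|Z'|\le\kappa$. The set $C\setminus Z'$ is a union of strong components $C_1,\dots,C_\ell$ of $U-Z'$, which we list in topological order.

Each $C_i$ lies in a strong component $D$ of $U-B$. Consider the strong component of $U-(B\cup(T\cap D))$ that contains $C_i$. It lies in $D$, so it avoids $Z'$, and hence it equals $C_i$. Since $|B\cup(T\cap D)|\le 2k+2$ and $v\notin C_i$, the set $C_i$ has a hierarchy by induction.

Now assemble $C$ by adding $C_1,\dots,C_\ell$ one at a time, and then the vertices of $C\cap Z'$ one at a time. Every walk in $U-Z$ with both ends in $C$ stays in $C$. Together with the topological order, this shows that each set $C_1\cup\dots\cup C_i$ is $Z'$-normal. It also shows that each later set $C'$ is normal for $Z\cup(C\setminus C')$, which is a subset of $Z'$. So $C$ has a hierarchy.

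Finally, assemble $V(U)$ from the strong components of $U$ in topological order. All partial unions are $\emptyset$-normal. □

### 2.2 Overview of the algorithm

We maintain a subgraph $H$ of $U$, which initially consists of $s$ alone.

**Definition 6** below describes the objects that the algorithm stores. First we describe what it looks for.

**Definition 5** *Let $e=(v,w)$ be an edge of $G$. A path $P$ from $s$ to $v$ in $H$ is* extendable *(for $e$) if $G-V(P)$ contains a path from $w$ to $t$.*

If $P$ is extendable and $R$ is such a path, then $P,e,R$ is a path from $s$ to $t$, and we may add it to $H$. Conversely, if $H\ne U$, then some path from $s$ to $t$ leaves $H$. Its first edge outside $H$ has an extendable path. (The same splitting of a path at its first exceptional edge is used in [CWZ25].) So it suffices to find an extendable path for given $H$ and $e$, whenever there is one.

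We build $P$ from pieces and keep only one piece of each *type*, in the spirit of representative families [Mon85]. The two paths $P$ and $R$ play different roles:

- The pieces of $P$ lie in $H$, which is part of $U$. So they respect the unknown hierarchy automatically.
- The pieces of $R$ are not stored. We only check that they exist in $G$, and they may run through useless edges and meet each other. They must, however, avoid the parts of $P$ that have not been chosen yet.

The next lemma lets us enforce the last condition with little information. For vertex sets $Z,X,Y$, let $F(Z,X,Y)$ consist of $Z$, the vertices that reach $X$ in $H-Z$, and the vertices reachable from $Y$ in $H-Z$. Every vertex reaches itself.

### 2.3 Fragments and their types

A *fragment* is a subgraph of $H$ whose components are paths. Paths may be single vertices, and a fragment may be empty.

**Definition 6** *A* type *is a tuple $\tau=(Z,X,Y,\mathcal P,\mathcal R)$. Here $Z$ is a set of at most $\kappa$ vertices, $X$ and $Y$ are sets of at most $\kappa+1$ vertices, and $\mathcal P$ and $\mathcal R$ are sets of at most $\kappa+1$ ordered pairs of vertices. A fragment $A$* fits *$\tau$ if*

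1. *$A$ avoids $Z$, and the pairs (first vertex, last vertex) of its paths are exactly those in $\mathcal P$; and*
2. *for every $(x,y)\in\mathcal R$ there is a path from $x$ to $y$ in $G$ that avoids $A$ and $F(Z,X,Y)$.*

There are $n^{O(k)}$ types, and whether a fragment fits a type can be tested by graph searches.

**Lemma 7** *Let $S$ be $Z$-normal and let $P$ be a path in $H$. Then there are sets $X$ and $Y$, each of at most $|Z|+1$ vertices, such that $F(Z,X,Y)$ contains $V(P)\setminus S$ and is disjoint from $S$.*

**Proof:** Call a vertex *early* if it reaches $S$ in $U-Z$, and *late* otherwise. The graph $P-Z$ consists of at most $|Z|+1$ paths. From each of them, put the last early vertex outside $S$ into $X$ and the first late vertex into $Y$, whenever these exist. Every vertex of $P-Z$ outside $S$ then reaches $X$ or is reachable from $Y$ along $P-Z$. So $F(Z,X,Y)$ contains $V(P)\setminus S$.

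Recall that $H\subseteq U$. If a vertex of $S$ reached $X$ in $H-Z$, then some walk in $U-Z$ would leave $S$ and return to it, contrary to normality. No vertex of $S$ is reachable from $Y$ in $H-Z$, because the vertices of $Y$ are late. Finally $S\cap Z=\emptyset$. □

A *join* of two vertex-disjoint fragments is a fragment obtained from their union by adding edges of $H$, possibly none. Each added edge must lead from the last vertex of a path in one fragment to the first vertex of a path in the other.

We compute a *pool* of fragments. Initially it contains the empty fragment and all one-vertex fragments, and no type has a *representative*. As long as some join of two pool members fits a type without a representative, we make this join the representative of that type and put it into the pool.

Every step uses up a type. Hence there are $n^{O(k)}$ steps, and the pool has $n^{O(k)}$ members. Each member has at most $\kappa+1$ paths, so two members have $n^{O(k)}$ joins. The pool is therefore computed in $n^{O(k)}$ time.

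### 2.4 The pool contains an extendable path

For a path $P$ and a vertex set $S$, write $P[S]$ for the subgraph of $P$ induced by its vertices in $S$. Suppose that $P$ lies in $U$ and $S$ is $Z$-normal. Then $P$ visits $Z$ between any two consecutive components of $P[S]$, so $P[S]$ has at most $|Z|+1$ components.

**Lemma 8** *Assume that $\mathrm{dtw}(U)\le k$. If there is an extendable path for $e=(v,w)$, then the pool contains one.*

**Proof:** Fix a hierarchy for $V(U)$ by Lemma 4. We prove the following for every node $S$, by induction from the leaves.

> For every extendable path $P$ there is an extendable path $P'$ such that $P'-S=P-S$ and $P'[S]$ is in the pool.

For the root this is the lemma. For a leaf we take $P'=P$.

Let $S$ be an inner node with children $S_1$ and $S_2$, and let $S$ be $Z$-normal with $|Z|\le\kappa$. Apply the induction hypothesis to $S_1$ and $P$, and then to $S_2$ and the resulting path. The second application changes nothing outside $S_2$. We thus obtain an extendable path $Q$ with $Q-S=P-S$ for which both $Q[S_1]$ and $Q[S_2]$ are in the pool. In particular, $Q[S]$ is a join of two pool members.

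Let $R$ be a path from $w$ to $t$ in $G-V(Q)$. Then $Q,e,R$ is a path from $s$ to $t$, and therefore *$R$ lies in $U$*, no matter how $Q$ was obtained. Hence $Q[S]$ and $R[S]$ each have at most $\kappa+1$ components. Let $\mathcal P$ and $\mathcal R$ be the sets of pairs of their first and last vertices. Choose $X$ and $Y$ by Lemma 7 for the path $Q$, and put $F=F(Z,X,Y)$ and $\tau=(Z,X,Y,\mathcal P,\mathcal R)$.

The fragment $Q[S]$ fits $\tau$, because the components of $R[S]$ avoid $Q$ and lie in $S$, which is disjoint from $F$. So $\tau$ has a representative $A$ in the pool.

Form $P'$ from $Q$ by replacing each component of $Q[S]$ with the path of $A$ that has the same first and last vertex. The paths of $A$ lie in $U-Z$ and have their ends in $S$, so they lie in $S$. They are also pairwise disjoint. Thus $P'$ is a path from $s$ to $v$ in $H$, with $P'-S=P-S$ and $P'[S]=A$.

It remains to show that $P'$ is extendable. Since $A$ fits $\tau$, we can replace each component of $R[S]$ with a path of $G$ that has the same first and last vertex and avoids $A$ and $F$. These paths avoid $P'$, because $F$ contains $V(Q)\setminus S$. The vertices of $R$ outside $S$ also avoid $P'$, because $P'-S=Q-S$. We obtain a walk from $w$ to $t$ in $G-V(P')$, and this walk contains a path. □

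**Theorem 9** *Given a network and an integer $k\ge1$, one can compute in $n^{O(k)}$ time a subgraph $H$ of $U$, together with a path from $s$ to $t$ through each edge of $H$. If $\mathrm{dtw}(U)\le k$, then $H=U$.*

**Proof:** Run the algorithm in Figure 1. It adds only paths from $s$ to $t$, so $H\subseteq U$ at all times. Every round but the last adds an edge, so there are at most $n^2$ rounds. If $\mathrm{dtw}(U)\le k$ and $H\neq U$, then some edge outside $H$ has an extendable path, and by Lemma 8 the algorithm does not stop. □

```
Main Program
    H ← the graph consisting of s alone
    Repeat
        Pool ← Compute_pool(H)
        If some P in Pool is extendable for an edge e = (v,w) not in H then
            find a path R from w to t in G − V(P)
            add the path P, e, R to H
        Else return H

procedure Compute_pool(H)
    Pool ← the empty fragment and all one-vertex fragments
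    While a join A of two members of Pool fits a type τ
          that has no representative do
        make A the representative of τ, and add A to Pool
    Return Pool
```

Figure 1: The algorithm of Theorem 9.

If $k$ is not known, we can run the algorithm for $k=1,2,\dots$ and collect the edges found. This produces every useful edge within $n^{O(\mathrm{dtw}(U)+1)}$ time, although we need not know when the last one has appeared.

### 2.5 Given capacities

A version for fixed capacities is also proposed in [BBV00]. A flow is *simple* if it is a sum of flows along paths from $s$ to $t$, and one asks for the edges that are used by some maximum simple flow. Our theorem carries over.

**Corollary 10** *Let nonnegative rational capacities be given, and assume that the edges used by maximum simple flows form a graph of directed treewidth at most $k$, where $k\ge1$. Then these edges can be found in time $n^{O(k)}$ plus a polynomial in the input size.*

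**Proof:** We may assume that the maximum flow value is positive. Let $G'$ consist of the edges that are used by some maximum flow. It can be computed with one linear program per edge. By Theorem 9 it suffices to show that the desired edges are the useful edges of $(G',s,t)$.

Every path of a maximum simple flow lies in $G'$. Conversely, let $Q$ be a path from $s$ to $t$ in $G'$. By averaging, some maximum flow $f$ is positive on all of $G'$. Subtract a small amount $\varepsilon>0$ along $Q$, decompose the rest into paths and cycles, and discard the cycles. Then add $\varepsilon$ along $Q$ again. The result is a simple flow that is at most $f$ on every edge, has the same value as $f$, and uses $Q$. □

## 3 Limits of the algorithm

We now show that the promise cannot be dropped and that the exponent cannot be substantially improved. Both results come from one construction. Its switches, and the idea of chaining them, are those of [FHW80], with unnecessary vertices removed. Our task is to control the width of the useful subnetwork.

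### 3.1 Chains of switches

A *switch* has ten vertices $a,b,c,d$ and $p_i,q_i,r_i$ for $i\in\{0,1\}$. Its edges are
$$b\to p_i\to q_i\to d,\qquad c\to r_i\to p_{1-i}\to a,\qquad q_i\to r_i\qquad(i=0,1).$$
*State $i$* consists of the *forward path* $b,p_i,q_i,d$ and the *backward path* $c,r_i,p_{1-i},a$. The edge $(q_i,r_i)$ is called *passage $i$*. In state $i$, the only vertices left free are those of passage $1-i$.

A *chain* is a sequence of switches in which the vertices $d$ and $c$ of each switch are identified with the vertices $b$ and $a$ of the next, respectively. The vertices $b$ and $a$ of the first switch are $s$ and $t$. The vertices $d$ and $c$ of the last switch are denoted by $d^*$ and $c^*$.

We shall add further vertices and *outside edges*. An outside edge may enter the chain only at $c^*$ or at a vertex $q_i$, and may leave it only at $d^*$ or at a vertex $r_i$.

**Lemma 11** *A chain has treewidth at most 4. A path from $s$ to $t$ that uses an outside edge consists of the forward paths of one state of each switch, a* middle part *from $d^*$ to $c^*$, and the backward paths of the same states. Apart from its ends, the middle part meets a switch only by traversing its free passage, which it enters and leaves by outside edges.*

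**Proof:** Form a path of bags by listing $\{a,b,p_0,p_1\}$ and $\{p_0,p_1,c,d\}$ for each switch in turn. For $i=0,1$, attach $\{p_0,p_1,c,d,q_i\}$ to the second of these bags, and attach $\{q_i,r_i,c,p_{1-i}\}$ to that. This is a tree decomposition of width 4.

Now consider a path $Q$ from $b$ to $a$ of some switch, and assume that $Q$ uses an outside edge. It starts with $b,p_i$ for some $i$. It cannot go on to $a$, so it continues with $q_i$. Its last two vertices must then be $p_{1-i},a$, and they are preceded by $r_i$. If $q_i$ were followed by $r_i$, then $Q$ would use no outside edge. So $q_i$ is followed by $d$, and $r_i$ is preceded by $c$. Thus $Q$ uses state $i$, and it contains a path from $d$ to $c$ that uses an outside edge.

Applying this to the switches in order gives the claimed form. If the middle part enters a free vertex $q_j$, it must continue to $r_j$ because $d$ is in use. It must then take an outside edge because $p_{1-j}$ is in use. Since $c$ is in use or is the end of the middle part, there is no other way to reach $r_j$. □

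### 3.2 The network of a formula

Let $\varphi$ be a CNF formula with $N$ variables and clauses $C_1,\dots,C_M$, and let $1\le g\le N$. Split the variables into $g$ nonempty groups of size at most $\lceil N/g\rceil$. A *block* is a truth assignment to the variables of one group. (Grouping variables in this way is a standard device; see for example [PW10].)

For every block $\beta$ and every clause $C_j$, take two switches $\beta_j^0$ and $\beta_j^1$. Chain all switches, ordered first by group, then by block, then by clause, and last by superscript. A *route* through a list of passages is a path that traverses these passages in order and otherwise consists of new outside edges. We add the following.

- **Selectors.** For a group with blocks $\beta(1),\dots,\beta(L)$, take new vertices $x_0,\dots,x_L$ and $y_0,\dots,y_L$. For each $\ell$, with $\beta=\beta(\ell)$, add
  - a route from $x_{\ell-1}$ to $x_\ell$ through passage 0 of $\beta_1^0,\dots,\beta_M^0$;
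  - a route from $y_{\ell-1}$ to $y_\ell$ through passage 0 of $\beta_1^1,\dots,\beta_M^1$;
  - the edge $(x_{\ell-1},y_\ell)$. A path using this edge *selects* $\beta$.
- **Clauses.** Take new vertices $h_0,\dots,h_M$. Whenever a block $\beta$ satisfies $C_j$, add a *clause route* of $\beta$ from $h_{j-1}$ to $h_j$ through passage 1 of $\beta_j^0$ and $\beta_j^1$.
- **Connections.** Add edges from $d^*$ to $x_0$ of the first group, from $y_L$ of each group to $x_0$ of the next, and from $y_L$ of the last group to $h_0$. Finally add the edge $e^*=(h_M,c^*)$.

Call the result $G(\varphi,g)$. It has $O(gM2^{\lceil N/g\rceil})$ vertices, and every passage belongs to at most one route.

**Lemma 12** *In $G(\varphi,g)$ the following hold.*

1. *If $\varphi$ is satisfiable, then $e^*$ is useful.*
2. *If $\varphi$ is unsatisfiable, then all outside edges are useless, and $U$ has treewidth at most 4.*
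3. *If $\varphi$ has exactly one satisfying assignment, then $U$ has treewidth at most $60g$.*

**Proof:** Given a satisfying assignment, go from $d^*$ through the selectors, selecting the blocks of this assignment. Continue from $h_0$ to $h_M$ along clause routes of selected blocks, and finish with $e^*$. This path uses at most one passage of each switch. Choosing states that leave these passages free, we complete it to a path from $s$ to $t$. This proves (1).

Conversely, consider a path from $s$ to $t$ that uses an outside edge. By Lemma 11, its middle part follows to the end every route that it begins. So it crosses the selectors, then visits $h_0,\dots,h_M$, and ends with $e^*$. In each selector it selects exactly one block.

For every other block $\beta$ and every $j$, the middle part uses passage 0 of $\beta_j^0$ or of $\beta_j^1$. Only one passage of a switch is free, so it uses no clause route of $\beta$. Hence it uses clause routes of selected blocks only, and the selected blocks form a satisfying assignment. Together with Lemma 11 this proves (2).

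For (3), call the $g$ blocks of the satisfying assignment *good*. By the above, $U$ is contained in the graph obtained by deleting the outside edges of the clause routes of all other blocks. We bound the treewidth of this graph.

The *border* of block $\beta(\ell)$ consists of eight vertices: $a$ and $b$ of its first switch, $c$ and $d$ of its last switch, and $x_{\ell-1},y_{\ell-1},x_\ell,y_\ell$. Set aside $d^*$, $h_0$, $h_M$ and the borders of the good blocks. These are at most $8g+3$ vertices. The rest falls into two parts with no edges between them. In the bags below we omit vertices that were set aside or do not exist.

The first part consists of the switches of good blocks and the vertices $h_j$. For $j=1,\dots,M$, form a bag from $h_{j-1},h_j,h_{j+1}$ and the switches for $C_j$ and $C_{j+1}$ in all good blocks. This is a path decomposition with bags of size at most $40g+3$.

For the second part, take a path of bags, each holding the borders of two consecutive blocks. For every block that is not good, attach a further path of bags to a bag containing its border. The $j$th bag of this path holds the border and the block's switches for $C_j$ and $C_{j+1}$. All these bags have size at most 48.

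Link the two decompositions and add the vertices set aside to every bag. The width is at most $8g+3+\max\{40g+2,47\}\le 60g$. □

### 3.3 Consequences

**Theorem 13** *For every fixed $k\ge4$, it is NP-hard to distinguish networks with $\mathrm{dtw}(U)>k$ from networks in which $U$ has treewidth at most 4. In particular, it is coNP-hard to decide whether $U$ has treewidth at most $k$, and also whether $\mathrm{dtw}(U)\le k$.*

**Proof:** The network $G(\varphi,N)$ has polynomial size. Replace $e^*$ by a complete directed graph $K$ on $2k+3$ new vertices, with edges from $h_M$ to all of $K$ and from all of $K$ to $c^*$. The proof of Lemma 12 (1) and (2) is unaffected.

If $\varphi$ is unsatisfiable, then $U$ has treewidth at most 4. If $\varphi$ is satisfiable, then every edge of $K$ is useful. Deleting any $k+1$ vertices then leaves more than half of $V(K)$ in one strong component. So $\mathrm{dtw}(U)>k$ by Lemma 2. □

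Thus, unless P = NP, no polynomial-time algorithm can always either output $U$ or correctly report that $U$ has treewidth greater than 4. The algorithm of Theorem 9 is right whenever the answer is simple, but it cannot be made to certify this.

For the exponent we use the *randomized Exponential Time Hypothesis*. It states that, for some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta N})$. Calabro, Impagliazzo, Kabanets and Paturi [CIKP08] proved that the hypothesis implies the same statement for 3-CNF formulas promised to have at most one satisfying assignment.

**Theorem 14** *Assume the randomized Exponential Time Hypothesis. Then for no function $f$ is there an algorithm that, given $k$ and a network whose useful subnetwork has treewidth at most $k$, decides in time $f(k)n^{o(k)}$ whether a given edge is useful.*

**Proof:** Let $\varphi$ be a 3-CNF formula with at most one satisfying assignment. We may assume that $M=O(N^3)$. Fix $g$, and run the supposed algorithm on $G(\varphi,g)$ and $e^*$ with $k=60g$. By Lemma 12 the promise holds, and the answer tells us whether $\varphi$ is satisfiable.

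The time needed, including the construction, is $2^{\varepsilon(g)N}$ times a polynomial in $N$, where $\varepsilon(g)\to0$ as $g\to\infty$. Choosing $g$ large enough contradicts [CIKP08]. □

Directed treewidth is at most treewidth. So under this hypothesis the exponent in Theorem 9 has the best possible order for both measures.

## 4 Conclusion

We asked whether simplifying a flow network is hard when the simplified network is simple. For directed treewidth, the answer depends on whether this simplicity is promised or has to be established. If the useful subnetwork is promised to have width at most $k$, then all useless edges can be found in $n^{O(k)}$ time, however complicated they are. Establishing a bound of 4 on its width is already coNP-hard. The following questions remain open.

- Is it polynomial to decide whether $U$ has treewidth at most 3, or directed treewidth at most 1, 2 or 3? Directed treewidth 0 is polynomial by [CWZ25], and Theorem 13 starts at width 4.
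- Is simplification polynomial under the promise that $U$ excludes a fixed undirected minor?
- Our exponent has a large constant factor, and the algorithm is far slower than a maximum flow computation. For networks whose useful part is acyclic, can $U$ be found in near-linear time?
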